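# Newton methods for $\ell_1$ Tikhonov regularization in polylogarithmically many steps: operators with a maximum principle and iterated integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many Newton steps are needed to minimize a Tikhonov functional with a weighted $\ell_1$ penalty in $n$ unknowns. Let $\Theta$ bound $n$, the norms of the operator $K$ and of the data, the weights, their reciprocals, and the reciprocal of the tolerance in the functional value. If $(K^*K)^{-1}$ is diagonally dominant, a path-following Newton method needs $O(\log^2\Theta)$ steps. If $K$ is $m$-fold integration on an arbitrary one-dimensional grid, with $m$ fixed, a second method needs $O(\log^7\Theta)$ steps and $O(n\log^9\Theta)$ operations. Both bounds are global and require neither sparsity nor strict complementarity. An outer iteration transfers them to operators with an equivalent energy norm, at the cost of the equivalence constant and one further logarithm.

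## 1. Introduction

The subject of this paper is the number of Newton steps required to solve

$$\min_{u\in\mathbb R^n} J(u),\qquad J(u):=\frac12\|Ku-f\|_Y^2+\sum_{k=1}^n w_k|u_k|. \tag{1}$$

Here $K:\mathbb R^n\to Y$ is an injective linear map into a real Hilbert space, $f\in Y$ and $w_k>0$. The minimizer is denoted by $\hat u$. When (1) discretizes an ill-posed equation, both $n$ and the condition number of $K$ grow under mesh refinement.

Griesse and Lorenz [9] introduced a locally convergent semismooth Newton method for (1). Hans and Raasch globalized it by damping, under a condition on the accumulation points [11], and later removed that condition by modifying the direction [12]. For inverse integration, the observed iteration counts grow from 9 to 38 as $n$ grows from 100 to 5000 [11, Table 3]. Robustness with respect to the dimension is left there as a topic for further research. It is not automatic: the closely related primal-dual active set method can need twice as many steps after each refinement of an obstacle problem [18].

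Interior point methods solve (1) in $O(\sqrt n)$ Newton steps, up to logarithms [17]. This is the worst-case bound usually quoted for iterated integration, which underlies $\ell_1$ trend filtering [14]. For sign-constrained quadratic programs with an M-matrix, Vladu [21] lowered the count to $O(n^{1/3})$, up to logarithms.

Fast algorithms of other kinds are known in special cases. Simple integration can be treated directly by the taut string method [6]. Multigrid methods have polylogarithmic bounds for second-order obstacle problems in one and two dimensions [20]. Nearly linear running times are available for graph Laplacians through recursive sparsification [2], and for programs of small treewidth through data structures that make each of the roughly $\sqrt n$ interior point steps cheap [10].

In this work, we bound the number of Newton steps itself by a power of a logarithm. Throughout, $\Theta$ is a number exceeding a sufficiently large absolute constant such that

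$$n,\ \|K\|,\ \|f\|,\ w_k,\ 1/w_k\ \le\ \Theta,\qquad \ell:=\log\Theta . \tag{2}$$

We call $u$ a *$\Theta$-minimizer* if $J(u)-J(\hat u)\le1/\Theta$. Condition (2) does not involve the smallest singular value of $K$. We prove two main results.

- If $(K^*K)^{-1}$ is diagonally dominant, then $O(\log^2\Theta)$ Newton steps give a $\Theta$-minimizer (Theorem 2.4). This covers inverse integration and discrete Bessel potentials of order at most one in every space dimension. It also replaces the factor $n^{1/3}$ for the quadratic programs of [21] by logarithms, which in our bound include that of the condition number (Corollary 2.5).
- If $K$ is $m$-fold integration on an arbitrary grid in $[0,1)$, then $C_m\log^7\Theta$ Newton steps of a second method give a $\Theta$-minimizer (Theorem 4.3).

Both methods follow a smooth path of regularized solutions. We do not obtain such bounds for the damped iteration of [11].

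The first method uses the classical exponential penalty [4], which is related to the proximal Galerkin method [13]. The stability of exponential Hessians in the maximum norm has been exploited for matrix scaling [3]. Our observation is that the maximum principle controls both the speed of the path and the region of quadratic convergence, and that their scales differ only by a logarithm.

For $m\ge2$ there is no maximum principle. Here we weight the complementarity conditions by leverage scores. This idea, the shifted exponent in the weights, and the mixed norm of Section 3 are taken from Lee and Sidford [15] and from [1]. Their step bounds for linear programs involve the square root of the rank, which is $n$ in our case. We show that the sum of all leverage scores can be replaced by a local sum. For iterated integration, the influence of one node on another decays exponentially in the leverage lying between them, uniformly in the nodes and in the diagonal of the Newton matrix. Related decay results are known for spline projections [7] and for kernels conditioned on well-distributed points [19]. The last step of our decay proof is a cutoff argument as in [16].

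Section 2 treats operators with a maximum principle. The weighted method is analyzed in Section 3 and applied to iterated integration in Section 4. Section 5 deals with equivalent operators and exact termination.

## 2. Operators with a maximum principle

Products, quotients, powers and logarithms of vectors are taken componentwise. The letters $c,C$ denote absolute positive constants, and $C_m$ depends only on $m$. We set

$$M:=K^*K,\qquad L:=M^{-1},\qquad b:=K^*f,\qquad p(u):=b-Mu .$$

The optimality conditions for (1) are $|p_k(\hat u)|\le w_k$ and $p_k(\hat u)\hat u_k=w_k|\hat u_k|$. Equivalently, $p(\hat u)$ solves the obstacle problem

$$\min\left\{\tfrac12\langle p-b,L(p-b)\rangle : |p_k|\le w_k\text{ for all }k\right\}. \tag{3}$$

They also imply

$$\|K(u-\hat u)\|^2\le2\,(J(u)-J(\hat u)). \tag{4}$$

In this section, we assume that $L$ is diagonally dominant,

$$L_{kk}\ge\sum_{j\ne k}|L_{kj}|,\qquad k=1,\dots,n. \tag{5}$$

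For the integration matrix of [11, Section 5.1], $L$ is a multiple of a second difference matrix, and (5) holds.

Another example is $K=(I+\mathcal L)^{-a/2}$, where $\mathcal L$ is a weighted graph Laplacian and $0<a\le1$. The case $a=1$ is immediate. For $a<1$, the matrix $L$ is a positive multiple of $\int_0^\infty(I-e^{-t(I+\mathcal L)})t^{-1-a}\,dt$, and $e^{-t(I+\mathcal L)}$ is nonnegative with row sums at most one.

### 2.1. The smoothed optimality condition

For a width $\sigma>0$, define

$$\phi_\sigma(p):=e^{a^+}-e^{a^-},\qquad a^\pm:=(\pm p-w)/\sigma .$$

We consider the equation $u=\phi_\sigma(p(u))$, which in the variable $p$ reads

$$L(p-b)+\phi_\sigma(p)=0. \tag{6}$$

The left-hand side is the gradient of a smooth, strongly convex function. Hence (6) has a unique solution $p_\sigma=p(u_\sigma)$, which depends smoothly on $\sigma$. With $D:=\sigma^{-1}\operatorname{diag}(e^{a^+}+e^{a^-})$ evaluated at $p(u)$, a Newton step is

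$$u^+=u+(I+DM)^{-1}\big(\phi_\sigma(p(u))-u\big). \tag{7}$$

In the variable $p$, it requires one linear system with matrix $L+D$.

**Lemma 2.1.** *Under (5), $\|(L+D)^{-1}Dr\|_\infty\le\|r\|_\infty$ for every positive diagonal matrix $D$ and every $r\in\mathbb R^n$.*

*Proof.* Let $(L+D)x=Dr$. After a change of sign, $x_k=\|x\|_\infty$ for some $k$. Then $(Lx)_k\ge0$ by (5), so $x_k\le r_k$. $\square$

**Lemma 2.2.** *Assume (2) and (5).*

(i) *For every $\sigma>0$, we have $\|p_\sigma-b\|_\infty\le\Theta^2$, and $a_k^\pm\le3\ell$ at $p_\sigma$.*

(ii) *For $\sigma\ge\Theta^{-7}$, we have $\|\partial_\sigma p_\sigma\|_\infty\le13\ell$.*

(iii) *For $\sigma\le\Theta^{-6}$, we have $J(u_\sigma)-J(\hat u)\le1/(2\Theta)$.*

*Proof.* Write $u=u_\sigma$ and $p=p_\sigma$.

(i) The numbers $u_k$ and $p_k$ have the same sign, and

$$0\le\sum_ku_kp_k=\langle Ku,f-Ku\rangle\le\Theta^2/4 .$$

The first inequality gives $\|Ku\|\le\|f\|$, hence the bound on $p-b$. If one of $a_k^\pm$ is positive, then $|p_k|>w_k\ge1/\Theta$, so $|u_k|\le\Theta^3/4$. The smaller of $e^{a_k^\pm}$ is at most one. The larger is therefore at most $\Theta^3$.

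(ii) Differentiation of (6) yields

$$(L+D)\,\partial_\sigma p=\sigma^{-1}\big(a^+e^{a^+}-a^-e^{a^-}\big).$$

By (i), the terms with $a_k^\pm\ge-12\ell$ add up to $Dr$ with $\|r\|_\infty\le12\ell$, and Lemma 2.1 applies to them. Each remaining term has modulus at most $12\ell\,\Theta^{-5}$. Since $\|(L+D)^{-1}\|\le\|M\|\le\Theta^2$, these terms contribute at most $24\ell\sqrt n\,\Theta^{-3}\le\ell$.

(iii) Convexity of the discrepancy term gives

$$J(u)-J(\hat u)\le\sum_k(w_k-|p_k|)|u_k|+\sum_k(|p_k|-w_k)|\hat u_k| .$$

With $a_k=(|p_k|-w_k)/\sigma$, we have $|u_k|\le e^{a_k}$. Each term of the first sum is thus at most $\sigma$. The second sum is at most $3\ell\sigma\|\hat u\|_1$, and $\|\hat u\|_1\le\Theta J(0)\le\Theta^3$. $\square$

The next lemma gives a region of quadratic convergence whose radius depends only on $\sigma$.

**Lemma 2.3.** *Assume (2) and (5), and let $t:=\|p(u)-p_\sigma\|_\infty/\sigma\le1$. Then the step (7) satisfies*

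$$\|p(u^+)-p_\sigma\|_\infty\le\sigma t^2,\qquad\|u^+-u_\sigma\|_\infty\le\Theta^4t^2 .$$

*Proof.* Write $p=p(u)$ and $p^+=p(u^+)$. Expanding the exponentials, we obtain

$$u_\sigma=\phi_\sigma(p)+D(p_\sigma-p)+Dr,\qquad\|r\|_\infty\le\sigma(e^t-1-t)\le\sigma t^2 .$$

Since $u^+=\phi_\sigma(p)+D(p^+-p)$, it follows that

$$-L(p^+-p_\sigma)=u^+-u_\sigma=D(p^+-p_\sigma-r).$$

Thus $(L+D)(p^+-p_\sigma)=Dr$, and Lemma 2.1 proves the first estimate. The second follows because $\sigma D_{kk}\le2e\Theta^3$ by Lemma 2.2(i) and $t\le1$. $\square$

### 2.2. Global convergence

> **Algorithm 1** (Newton method with uniform width)
>
> 1. Set $u=0$ and $\sigma=4\Theta^2$.
> 2. While $\sigma>\Theta^{-6}$, multiply $\sigma$ by $1-1/(60\ell)$ and perform one step (7).
> 3. Perform $\lceil5\ell\rceil$ further steps (7) with $\sigma$ fixed.

**Theorem 2.4.** *Under (2) and (5), Algorithm 1 returns a $\Theta$-minimizer after at most $C\log^2\Theta$ Newton steps.*

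*Proof.* We claim that $\|p(u)-p_\sigma\|_\infty\le\sigma/4$ before and after each pass of the loop. Initially this holds by Lemma 2.2(i). When $\sigma$ is reduced to $\sigma'$, Lemma 2.2(ii) gives

$$\|p(u)-p_{\sigma'}\|_\infty\le\left(\tfrac14+\tfrac{13}{60}\right)\sigma\le\tfrac12\sigma' .$$

One Newton step restores the claim by Lemma 2.3. The loop is executed at most $1+60\ell\log(4\Theta^8)$ times.

Each of the final steps reduces the quantity $t$ of Lemma 2.3 by a factor of at least four. Hence $t\le\Theta^{-5}$ before the last step, and the output satisfies $\|u-u_\sigma\|_1\le\Theta^{-5}$. Since $\|p_\sigma\|_\infty\le2\Theta^2$, this implies $J(u)-J(u_\sigma)\le3\Theta^{-3}$. Lemma 2.2(iii) completes the proof. $\square$

**Corollary 2.5.** *Let $H\in\mathbb R^{n\times n}$ be symmetric, with nonpositive off-diagonal entries and spectrum in $[1/\Theta,\Theta]$. Let $n,\|g\|\le\Theta$. The minimizer $\hat x$ of $\frac12\langle x,Hx\rangle-\langle g,x\rangle$ over $x\ge0$ can be computed with Euclidean error at most $1/\Theta$ by solving $C\log^2\Theta$ linear systems with matrices $H+D$, where $D\ge0$ is diagonal.*

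*Proof.* As the inverse of an M-matrix, $H^{-1}$ is entrywise nonnegative. Hence $v=H^{-1}\mathbf 1$ satisfies $\Theta^{-1}\le v_k\le\Theta^2$. Put $V=\operatorname{diag}v$ and $L=VHV$. The row sums of $L$ are positive, so (5) holds.

From $\langle\hat x,H\hat x\rangle=\langle g,\hat x\rangle$ we get $0\le V^{-1}\hat x\le\Theta^3\mathbf 1=:w$. The constraint $x\le2Vw$ may therefore be added. The substitution $x=V(p+w)$ then gives (3) with $b=V^{-1}H^{-1}g-w$.

For $K=L^{-1/2}$ and $f=K^{-1}b$, condition (2) holds with a fixed power of $\Theta$. Run Algorithm 1 in the variable $p$ with a sufficiently large fixed power, and use (4). The matrix $K$ need not be formed. $\square$

## 3. A weighted path-following method

We now drop assumption (5). Let $A\in\mathbb R^{2n\times n}$ have the rows $e_1^T,-e_1^T,\dots,e_n^T,-e_n^T$, and let $\bar w=(w_1,w_1,\dots,w_n,w_n)$. We write $u=A^T\lambda$ with $\lambda\ge0$. For a datum $g\in\{0,f\}$, set

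$$s=s(\lambda):=\bar w-AK^*(g-KA^T\lambda).$$

This is the gradient of the convex function $\frac12\|KA^T\lambda-g\|^2+\langle\bar w,\lambda\rangle$. Comparison with the positive and negative parts of $\hat u$ shows that, for $g=f$ and $\lambda,s\ge0$,

$$J(A^T\lambda)-J(\hat u)\le\langle\lambda,s\rangle . \tag{8}$$

### 3.1. Leverage scores and their basic properties

For a positive vector $d\in\mathbb R^{2n}$ and $D=\operatorname{diag}d$, define

$$S:=D^{1/2}AK^*,\qquad P(d):=S(I+S^*S)^{-1}S^*=I-(I+SS^*)^{-1}.$$

The *leverage scores* are $\tau_i(d):=P_{ii}(d)$. Since $0\preceq P\preceq I$ and $\operatorname{rank}P\le n$,

$$\sum_jP_{ij}^2\le\tau_i\le1,\qquad|P_{ij}|\le\sqrt{\tau_i\tau_j},\qquad\sum_i\tau_i\le n . \tag{9}$$

**Lemma 3.1.** *Along a curve $t\mapsto de^{tv}$, we have*

$$\dot\tau_i=v_i\tau_i-\sum_jP_{ij}^2v_j,\qquad|\dot\tau_i|\le2\|v\|_\infty\tau_i,\qquad|\ddot\tau_i|\le6\|v\|_\infty^2\tau_i .$$

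*Proof.* With $V=\operatorname{diag}v$, differentiation gives $\dot P=\frac12(VP+PV)-PVP$. Together with (9), this proves the first two claims and the bound $\|\dot Pe_i\|\le2\|v\|_\infty\sqrt{\tau_i}$. Finally, $\ddot\tau_i=v_i\dot\tau_i-2\langle\dot Pe_i,VPe_i\rangle$. $\square$

**Definition 3.2.** A number $R\in[1,n+1]$ is a *screening length* of $K$ at level $\Theta$ if, for all $d\in(0,\Theta^{32}]^{2n}$ and all $i<j$,

$$\sum_{i<k<j}\tau_k(d)\ge R\quad\Longrightarrow\quad|P_{ij}(d)|\le\Theta^{-8}.$$

By (9), $n+1$ is always a screening length.

Fix $\alpha:=1/(32\ell)$ and $\nu:=1/(2n)$. For $\lambda,s>0$, put

$$z:=\lambda s,\qquad d:=\lambda/s,\qquad\tilde d:=d^{1-\alpha},\qquad\omega:=\tau(\tilde d)+\nu\mathbf 1 .$$

We abbreviate $P=P(d)$, $\tau=\tau(d)$, $\tilde P=P(\tilde d)$ and $\tilde\tau=\tau(\tilde d)$. Newton's method will be applied to

$$F_\mu(\lambda):=\log z-\log\omega-(\log\mu)\mathbf 1=0,\qquad\Theta^{-8}\le\mu\le\Theta^8 . \tag{10}$$

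We call $\lambda$ *centered* if $\lambda,s>0$ and $\|F_\mu(\lambda)\|_\infty\le\alpha/2$ for some $\mu$ in this range.

**Lemma 3.3.** *At a centered point, all entries of $d$ and $\tilde d$ lie in $[\Theta^{-32},\Theta^{32}]$, and $e^{-2}\tau\le\tilde\tau\le e^2\tau$.*

*Proof.* Since $\nu\le\omega_i\le3/2$, we have

$$\Theta^{-10}\le\mu/(4\Theta)\le z_i\le2\mu\le2\Theta^8 . \tag{11}$$

Moreover,

$$\langle\lambda,s\rangle=\langle\bar w,\lambda\rangle-\langle g,Ku\rangle+\|Ku\|^2\ge\langle\bar w,\lambda\rangle-\Theta^2/4,$$

so $\lambda_i\le\Theta^{11}$. From $s_{2k-1}+s_{2k}=2w_k$ we get $s_i\le2\Theta$. The bounds on $d=\lambda^2/z=z/s^2$ and on $\tilde d$ follow. They imply $\|\log d-\log\tilde d\|_\infty\le1$, and Lemma 3.1 gives the last claim. $\square$

### 3.2. The feasibility of the Newton iteration

For a direction $\delta\in\mathbb R^{2n}$, we introduce the relative changes of $\lambda$ and $s$,

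$$\xi:=\delta/\lambda,\qquad\eta:=(AMA^T\delta)/s,\qquad\|\delta\|_\lambda:=\max\{\|\xi\|_\infty,\|\eta\|_\infty\}.$$

With $Z=\operatorname{diag}z$, they satisfy $Z^{1/2}\eta=SS^*Z^{1/2}\xi$. Thus $\delta\mapsto y:=\xi+\eta$ is a bijection, and

$$\eta=Qy,\qquad\xi=y-Qy,\qquad Q:=Z^{-1/2}PZ^{1/2}.$$

Let $\circ$ denote the entrywise product of matrices. By Lemma 3.1,

$$F_\mu'(\lambda)\delta=y-Ty,\qquad T:=(1-\alpha)B(I-2Q), \tag{12}$$

where

$$B:=(\operatorname{diag}\omega)^{-1}\big(\operatorname{diag}\tilde\tau-\tilde P\circ\tilde P\big),\qquad\|B\|_\infty\le2 .$$

We use the norms

$$\|y\|_\omega^2:=\sum_i\omega_iy_i^2,\qquad\|y\|_*:=\|y\|_\infty+32\alpha^{-1}\|y\|_\omega .$$

Since $\sum_i\omega_i\le n+1$ and $\Theta$ is large,

$$\|y\|_\infty\le\|y\|_*\le\Theta\|y\|_\infty . \tag{13}$$

**Lemma 3.4.** *At a centered point, $\|Qy\|_\infty\le3\|y\|_\omega$ and $\|Ty\|_*\le(1-\alpha/4)\|y\|_*$ for all $y$.*

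*Proof.* We have $e^{-\alpha/2}\le z_i/(\mu\omega_i)\le e^{\alpha/2}$ and $\tau_i\le e^2\omega_i$. Hence, by (9),

$$|(Qy)_i|\le\sqrt{\tau_i/z_i}\,\|Z^{1/2}y\|\le3\|y\|_\omega .$$

Let $v=y-2Qy$. Since $\|I-2P\|\le1$, we have $\|v\|_\omega\le e^{\alpha/2}\|y\|_\omega$.

The matrix $\tilde P\circ\tilde P$ is positive semidefinite and entrywise nonnegative, with row sums at most $\tilde\tau_i$. Therefore $B$ is self-adjoint in the $\omega$-inner product with spectrum in $[0,1]$. This gives

$$\|Ty\|_\omega\le(1-\alpha)e^{\alpha/2}\|y\|_\omega\le(1-\alpha/2)\|y\|_\omega .$$

By (9) and the Cauchy–Schwarz inequality, $\sum_j\tilde P_{ij}^2|v_j|\le\tilde\tau_i\|v\|_\omega$. Consequently,

$$\|Ty\|_\infty\le(1-\alpha)\big(\|v\|_\infty+\|v\|_\omega\big)\le(1-\alpha)\|y\|_\infty+8\|y\|_\omega .$$

Combining the last two estimates proves the claim. $\square$

In particular, $F_\mu'(\lambda)$ is invertible. Lemma 3.4 alone would bound its inverse by $\sqrt n$ times logarithms. The next proposition replaces $n$ by the screening length.

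**Proposition 3.5.** *Let $R$ be a screening length at level $\Theta$. At every centered point and for all $\delta$,*

$$\|\delta\|_\lambda\le\Gamma\,\|F_\mu'(\lambda)\delta\|_\infty,\qquad\Gamma:=C\sqrt R\,\ell^{5/2}.$$

*Proof.* Assign to the index $i$ the position $t_i:=\sum_{k\le i}\omega_k$. If $t_j-t_i>10R$, then $\sum_{i<k<j}\tilde\tau_k\ge8R$. By Lemma 3.3, also $\sum_{i<k<j}\tau_k\ge R$. Hence $|P_{ij}|$ and $|\tilde P_{ij}|$ are at most $\Theta^{-8}$.

Let $Q_0$ and $B_0$ arise from $Q$ and $B$ by deleting the entries with $|t_i-t_j|>10R$. Put $T_0:=(1-\alpha)B_0(I-2Q_0)$. By (11) and $\omega_i\ge\nu$,

$$\|Q-Q_0\|_\infty\le\Theta^{-6},\qquad\|B-B_0\|_\infty\le\Theta^{-6}.$$

Since $\|Q\|_\infty\le3\sqrt{n+1}$, we obtain $\|T-T_0\|_\infty\le\Theta^{-5}$. Lemma 3.4 and (13) now give

$$\|T_0y\|_*\le(1-\alpha/8)\|y\|_*,\qquad\|Q_0y\|_\infty\le\|y\|_* .$$

Put $r_0:=y-T_0y$, so that $y=\sum_{k\ge0}T_0^kr_0$. Fix $i$. The $i$th entries of $T_0^kr_0$ and $Q_0T_0^kr_0$ depend only on the restriction of $r_0$ to

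$$\{j:|t_j-t_i|\le20R(k+1)\}.$$

The weights $\omega_j$ on this set add up to at most $42R(k+1)$. Applying the preceding bounds to each restriction, we obtain

$$\max\{|y_i|,|(Q_0y)_i|\}\le\sum_{k\ge0}\Big(1-\frac\alpha8\Big)^k\Big(1+\frac{32}\alpha\sqrt{42R(k+1)}\Big)\|r_0\|_\infty\le\Gamma_0\|r_0\|_\infty ,$$

where $\Gamma_0=C\sqrt R\,\alpha^{-5/2}\le\Theta$.

For $r:=y-Ty$, it follows that

$$\|r_0\|_\infty\le\|r\|_\infty+\Theta^{-5}\|y\|_\infty\le\|r\|_\infty+\Theta^{-4}\|r_0\|_\infty .$$

Thus $\|r_0\|_\infty\le2\|r\|_\infty$. The required bounds for $\eta=Qy$ and $\xi=y-\eta$ follow. $\square$

**Lemma 3.6.** *If $\lambda,s>0$ and $\beta:=\|\delta\|_\lambda\le1/2$, then $\lambda+\delta$ and $s(\lambda+\delta)$ are positive, and*

$$\|F_\mu(\lambda+\delta)-F_\mu(\lambda)-F_\mu'(\lambda)\delta\|_\infty\le C\beta^2 .$$

*Proof.* The new vectors are $\lambda(1+\xi)$ and $s(1+\eta)$. In the maximum norm, $\log z$ changes by $\xi+\eta+O(\beta^2)$, and $\log\tilde d$ changes by $v=(1-\alpha)(\xi-\eta)+O(\beta^2)$.

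By Lemma 3.1, the second derivative of $\log(\tau_i(\tilde de^{tv})+\nu)$ with respect to $t$ has modulus at most $10\|v\|_\infty^2$. Hence $\log\omega$ changes by $Bv+O(\beta^2)$. All implied constants are absolute, and (12) gives the result. $\square$

### 3.3. Global convergence

Let $\theta:=c/(R\ell^5)$, with a sufficiently small absolute constant $c$. Since $\Theta$ is large, $\theta\ge\Theta^{-2}$. A *Newton step* replaces $\lambda$ by any $\lambda+\delta$ with

$$\|F_\mu'(\lambda)\delta+F_\mu(\lambda)\|_\infty\le\theta/2 . \tag{14}$$

Thus the Newton equation may be solved inexactly.

> **Algorithm 2** (Newton method with leverage weights)
>
> 1. Set $g=0$, $\mu=\Theta^{-8}$ and $\lambda=\mu\nu/\bar w$.
> 2. Increase $\log\mu$ to $8\ell$ in $\lceil16\ell/\theta\rceil$ equal increments, each followed by a Newton step.
> 3. With the current $D$ and $S$, add $D^{1/2}(I+SS^*)^{-1}Sf$ to $\lambda$. Set $g=f$ and perform a Newton step.
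> 4. Decrease $\log\mu$ to $-8\ell$ in $\lceil16\ell/\theta\rceil$ equal decrements, each followed by a Newton step. Return $u=A^T\lambda$.

**Theorem 3.7.** *Assume (2), and let $R$ be a screening length of $K$ at level $\Theta$. Algorithm 2 is well-defined and returns a $\Theta$-minimizer after at most $CR\log^6\Theta$ Newton steps.*

*Proof.* Suppose that $\lambda,s>0$ and $\|F_\mu(\lambda)\|_\infty\le2\theta$. For small $c$, the point is centered. By Proposition 3.5, every $\delta$ with (14) satisfies $\|\delta\|_\lambda\le3\Gamma\theta\le1/2$. Lemma 3.6 gives

$$\|F_\mu(\lambda+\delta)\|_\infty\le\theta/2+9C\Gamma^2\theta^2\le\theta .$$

An update of $\mu$ increases the residual by at most $\theta$. It therefore suffices to check steps 1 and 3.

In step 1, we have $s=\bar w$, $z=\mu\nu\mathbf 1$ and $d=\mu\nu/\bar w^2$. Here $\tilde d\le ed$, so $\tilde\tau_i\le\tilde d_i\|K\|^2\le e\mu\nu\Theta^4$. Hence $\|F_\mu(\lambda)\|_\infty\le e\Theta^{-4}\le\theta$.

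In step 3, put $x=(I+SS^*)^{-1}Sf$, so that $\|x\|\le\|f\|/2$. The vector $\lambda$ changes by $D^{1/2}x$. Including the change of datum, $s$ changes by

$$D^{-1/2}(SS^*x-Sf)=-D^{-1/2}x .$$

The relative changes are $\pm x_i/\sqrt{z_i}$. By (11) with $\mu=\Theta^8$, their moduli are at most $\Theta^{-5/2}$. Positivity is preserved, and by Lemma 3.1 the residual increases by at most $C\Theta^{-5/2}\le\theta$.

At termination, (8) and (11) give $J(u)-J(\hat u)\le4n\Theta^{-8}\le1/\Theta$. The number of steps is $O(\ell/\theta)$. $\square$

**Remark 3.8.** If at most $r$ singular values of $K$ exceed $\Theta^{-17}$, where $r\le n$, then $\sum_i\tau_i(d)\le r+2n\Theta^{-2}$ for all $d$ in Definition 3.2. Thus $r+1$ is a screening length. Severely ill-posed problems whose $j$th singular value is at most $\Theta\exp(-c_0j^\kappa)$, with fixed $c_0,\kappa>0$, therefore also need only polylogarithmically many steps. This low-rank case is in the spirit of [15].

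## 4. Iterated integration

Let $m\ge1$, let $0\le x_1<\dots<x_n<1$ be arbitrary nodes, and define

$$K_m:\mathbb R^n\to L^2(0,1),\qquad(K_mu)(t):=\sum_{k=1}^nu_k\frac{(t-x_k)_+^{m-1}}{(m-1)!},$$

where $(t-x)_+^0$ is the indicator of $t>x$. Thus $K_mu$ is the $m$-fold integral of the measure $\sum_ku_k\delta_{x_k}$.

We identify $g\in L^2(0,1)$ with

$$v(x)=\int_x^1\frac{(t-x)^{m-1}}{(m-1)!}\,g(t)\,dt .$$

This is an isometry onto $\mathcal V:=\{v\in H^m(0,1):v^{(j)}(1)=0\text{ for }j<m\}$ with the norm $\|v^{(m)}\|_{L^2}$. Put $\bar x_{2k-1}=\bar x_{2k}=x_k$. Then $(Sv)_i=\pm\sqrt{d_i}\,v(\bar x_i)$, and $I+S^*S$ corresponds to the bilinear form

$$\mathcal E(v,\varphi):=\int_0^1v^{(m)}\varphi^{(m)}+\sum_id_iv(\bar x_i)\varphi(\bar x_i).$$

Our first lemma shows that a fixed amount of leverage enforces a Poincaré inequality, however strongly the nodes cluster.

**Lemma 4.1.** *Let $K=K_m$ and let $d>0$ be arbitrary. Let $\mathcal I$ be a set of consecutive indices with $\sum_{i\in\mathcal I}\tau_i(d)\ge m+1$. Then the interval $X$ spanned by its nodes has length $h>0$, and for all $v\in\mathcal V$,*

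$$\sum_{j=0}^mh^{2(j-m)}\|v^{(j)}\|_{L^2(X)}^2\le C_m\,\mathcal E_{\mathcal I}(v),\qquad\mathcal E_{\mathcal I}(v):=\|v^{(m)}\|_{L^2(X)}^2+\sum_{i\in\mathcal I}d_iv(\bar x_i)^2 .$$

*Proof.* Let $q$ minimize

$$c_{\mathcal I}:=\sum_{i\in\mathcal I}d_iq(\bar x_i)^2$$

among the real monic polynomials of degree $m-1$. Replacing each complex root by the nearest point of $X$ does not increase $|q|$ on $X$. We may thus assume that all roots lie in $X$.

Hermite interpolation of $v$ at these roots has the error $q(x)v^{(m-1)}(\zeta)/(m-1)!$ for some $\zeta\in X$. For $m=1$, the interpolant is understood to be zero. Add $q\,v^{(m-1)}(\min X)/(m-1)!$ to the interpolant. The resulting polynomial $\pi_v$ has degree at most $m-1$, depends linearly on $v$, and satisfies

$$|v(x)-\pi_v(x)|\le|q(x)|\sqrt h\,\|v^{(m)}\|_{L^2(X)},\qquad x\in X. \tag{15}$$

*Step 1: $hc_{\mathcal I}\ge1$.* Let $S_{\mathcal I}$ consist of the rows of $S$ with indices in $\mathcal I$. By (15), $S_{\mathcal I}=S_1+S_2$, where $\operatorname{rank}S_1\le m$ and the Hilbert–Schmidt norm satisfies $\|S_2\|_{HS}^2\le hc_{\mathcal I}$. The operator $W:=S_{\mathcal I}(I+S^*S)^{-1/2}$ has norm at most one. If $\Pi$ is the orthogonal projection onto the range of $S_1$, then

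$$m+1\le\sum_{i\in\mathcal I}\tau_i=\|\Pi W\|_{HS}^2+\|(I-\Pi)W\|_{HS}^2\le m+hc_{\mathcal I}.$$

*Step 2: normalization.* Rescale $X$ to unit length and multiply the $d_i$ by $h^{2m-1}$. Both sides of the asserted inequality are multiplied by $h^{2m-1}$, and $c_{\mathcal I}$ becomes $hc_{\mathcal I}\ge1$. Decreasing all $d_i$ by a common factor strengthens the assertion and leaves $q$ a minimizer. We may therefore assume $h=c_{\mathcal I}=1$. The leverage scores are not used again.

*Step 3: polynomials.* Let $\zeta\in\mathbb C$, let $r$ be its nearest point in $X$, and put $\varrho=|\zeta-r|$. For $x\in X$,

$$|x-\zeta|\ge\max\{1,\varrho\}\,|x-r|\ge\tfrac12|x-r|\max_{x'\in X}|x'-\zeta| .$$

Apply this to the roots of a real polynomial $\pi$ of degree at most $m-1$. If necessary, add further roots in $X$; their linear factors have modulus at most one on $X$. We obtain a real monic $\tilde q$ of degree $m-1$ with $|\pi|\ge2^{1-m}\|\pi\|_{L^\infty(X)}|\tilde q|$ on $X$. Since $c_{\mathcal I}=1$ is minimal,

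$$\|\pi\|_{L^\infty(X)}^2\le4^{m-1}\sum_{i\in\mathcal I}d_i\pi(\bar x_i)^2 .$$

*Step 4: conclusion.* By (15), $\sum_{i\in\mathcal I}d_i\pi_v(\bar x_i)^2\le2\mathcal E_{\mathcal I}(v)$. Step 3 and (15), with $|q|\le1$ on $X$, give $\|v\|_{L^\infty(X)}^2\le C_m\mathcal E_{\mathcal I}(v)$. The standard inequality $\|v\|_{H^m(X)}\le C_m(\|v\|_{L^2(X)}+\|v^{(m)}\|_{L^2(X)})$ on a unit interval finishes the proof. $\square$

**Proposition 4.2.** *There is $\vartheta_m\in(0,1)$, depending only on $m$, such that for $K=K_m$, all $d>0$ and all $i<j$,*

$$P_{ij}(d)^2\le\vartheta_m^{\lfloor\rho/(m+2)\rfloor},\qquad\rho:=\sum_{i<k<j}\tau_k(d).$$

*Proof.* Let $v\in\mathcal V$ solve $\mathcal E(v,\varphi)=\sqrt{d_i}\,\varphi(\bar x_i)$ for all $\varphi\in\mathcal V$. Then $\mathcal E(v,v)=\tau_i\le1$ and $P_{ij}^2=d_jv(\bar x_j)^2$.

Since $\tau_k\le1$, the indices strictly between $i$ and $j$ contain $G=\lfloor\rho/(m+2)\rfloor$ successive disjoint groups $\mathcal I_1,\dots,\mathcal I_G$, each with leverage between $m+1$ and $m+2$. Their intervals $X_r$ have disjoint interiors. Put $E_0:=\mathcal E(v,v)$ and

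$$E_r:=\int_{\max X_r}^1|v^{(m)}|^2+\sum_{k>\max\mathcal I_r}d_kv(\bar x_k)^2,\qquad1\le r\le G .$$

Choose a smooth function $0\le\chi\le1$ which vanishes to the left of $X_r$, equals one to its right, and satisfies $|\chi^{(k)}|\le C_m|X_r|^{-k}$ for $k\le m$. Then $\chi v\in\mathcal V$ and $\chi(\bar x_i)=0$, so $\mathcal E(v,\chi v)=0$. All nodal terms in this identity are nonnegative. The Leibniz rule and Lemma 4.1 therefore give

$$E_r\le\Big|\int_{X_r}v^{(m)}(\chi v)^{(m)}\Big|\le C_m\mathcal E_{\mathcal I_r}(v)\le C_m(E_{r-1}-E_r).$$

Hence $E_r\le\vartheta_mE_{r-1}$ with $\vartheta_m=C_m/(1+C_m)$, and $P_{ij}^2\le E_G\le\vartheta_m^G$. $\square$

We can now prove the second main result. Operations are counted in real arithmetic, with unit cost for logarithms and powers.

**Theorem 4.3.** *Let $K$ be a positive multiple of $K_m$, with arbitrary nodes, and assume (2). With $R=\min\{C_m\ell,n+1\}$, Algorithm 2 returns a $\Theta$-minimizer after at most $C_m\log^7\Theta$ Newton steps. Given $K^*f$, it can be carried out in $C_mn\log^9\Theta$ operations.*

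*Proof.* Multiplying $K_m$ by a constant only rescales $d$ in $P(d)$. By Proposition 4.2, the stated $R$ is a screening length for a suitable $C_m$. Theorem 3.7 gives the step bound.

By Lemma 3.4 and (13), $O(\ell^2)$ terms of the series $y=-\sum_kT^kF_\mu(\lambda)$ suffice for (14), with $\delta=\lambda(y-Qy)$. It remains to show that $\tau$, and products with $M$, $P$ and $B$, can be evaluated in $C_mn$ operations.

Add nodes $1\le x_{n+1}<\dots<x_{n+m}$, whose truncated powers vanish on $(0,1)$. The divided difference of $x\mapsto(t-x)_+^{m-1}$ at $x_k,\dots,x_{k+m}$ is a multiple of a B-spline supported in $[x_k,x_{k+m}]$. This provides an invertible triangular matrix $U$ such that $U$ and $U^TMU$ have bandwidth at most $m$. Both can be assembled in $C_mn$ operations.

With the diagonal matrix $\Delta:=A^TDA$, we have

$$P=D^{1/2}A\big(\Delta^{-1}-\Delta^{-1}UH^{-1}U^T\Delta^{-1}\big)A^TD^{1/2},\qquad H:=U^T(M+\Delta^{-1})U .$$

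The matrix $H$ is positive definite and banded. Products with $M$ and $P$ thus have linear cost. The diagonal of $P$ involves only entries of $H^{-1}$ within the band, which are obtained from a triangular factorization in $C_mn$ operations [8]. Finally, $\omega\,(Bv)$ is a directional derivative of $\tau$ by Lemma 3.1. Differentiating each operation of the preceding computation evaluates it at a constant multiple of the cost. $\square$

## 5. Equivalent operators and exact termination

The operator in (1) need not have the structure of Section 2 or 4 itself. It suffices that, for some $1\le\kappa\le\Theta$,

$$\|Ku\|^2\le\|K_0u\|^2\le\kappa\|Ku\|^2,\qquad u\in\mathbb R^n, \tag{16}$$

where $K_0$ has that structure. We use the surrogate functionals of [5], with the Euclidean norm replaced by $\|K_0\cdot\|$.

**Corollary 5.1.** *Assume (2) and (16), with $K_0$ and $\kappa$ given. A $\Theta$-minimizer of (1) can be computed with $C\kappa\log\Theta$ applications of $K$ and $K^*$, together with*

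(i) *$C\kappa\log^3\Theta$ Newton steps for $K_0$, if $(K_0^*K_0)^{-1}$ is diagonally dominant;*

(ii) *$C_m\kappa\log^8\Theta$ Newton steps for $K_0$, if $K_0$ is a positive multiple of $K_m$.*

*Proof.* Start with $u^{(0)}=0$, and let $u^{(j+1)}$ be a $\Theta^3$-minimizer of

$$J_j(u):=J(u)+\tfrac12\|K_0(u-u^{(j)})\|^2-\tfrac12\|K(u-u^{(j)})\|^2 .$$

Then $J\le J_j$. Let $v=\hat u-u^{(j)}$, $t=1/\kappa$ and $\varepsilon_j=J(u^{(j)})-J(\hat u)$. Convexity of the penalty and (16) give

$$J_j(u^{(j)}+tv)\le J(u^{(j)})-t\varepsilon_j+\tfrac12\big(t^2(\kappa-1)-t(1-t)\big)\|Kv\|^2 .$$

The last term vanishes, so $\varepsilon_{j+1}\le(1-1/\kappa)\varepsilon_j+\Theta^{-3}$. Since $\varepsilon_0\le\Theta^2/2$, it suffices to take $\lceil5\kappa\ell\rceil$ outer steps. Moreover, $J(u^{(j)})\le\Theta^2$ for all $j$.

Up to a constant, $J_j$ has the form (1) with operator $K_0$ and datum

$$f_j=K_0u^{(j)}+K_0(K_0^*K_0)^{-1}K^*(f-Ku^{(j)}).$$

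By (16), $\|K_0(K_0^*K_0)^{-1}K^*\|\le1$. Hence $\|f_j\|\le3\Theta^{3/2}+2\Theta$ and $\|K_0\|\le\Theta^{3/2}$. Theorem 2.4 or Theorem 4.3 applies with $\Theta^3$ in place of $\Theta$. $\square$

For the Bessel potentials of Section 2 and for $K_m$, condition (16) is the usual two-sided Sobolev estimate for a finitely smoothing operator. Corollary 5.1 thus applies to smoothing orders in $(0,1]$ in any space dimension and to all positive integer orders in one dimension, provided the discrete estimate holds uniformly in the mesh.

**Remark 5.2.** There is a radius $\varrho>0$ such that one semismooth Newton step from any $u$ with $\|u-\hat u\|\le\varrho$ yields $\hat u$ exactly; see [9] and [11, Section 2.1]. By (4), every $\Theta$-minimizer is such a point once $\Theta\ge2\|M^{-1}\|/\varrho^2$. Appending this step to our algorithms then gives the exact minimizer. The radius depends on the data, and we have no uniform lower bound for it. It enters the step counts only through $\log(1/\varrho)$.

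## 6. Discussion

For operators with a maximum principle and for iterated integration, a global Newton method can be made robust with respect to the dimension, up to logarithmic factors. The regularization weights and the tolerance also enter only logarithmically. In both cases, the proof bounds the inverse of the Newton matrix in a maximum norm, which allows the smoothing to be reduced at all coefficients simultaneously.

The step sizes come from worst-case estimates. We have not optimized the constants or the exponents, and we report no numerical experiments. Three questions remain open here: smoothing orders above one in two or more space dimensions, noninteger orders above one in one dimension, and a polylogarithmic bound for exact termination that is independent of the data.
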